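# Sharp Average-Case Convergence Exponents for BSREM and Relaxed OS-SPS With Small Relaxation Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahn and Fessler (2003) proved global convergence of two relaxed ordered subsets algorithms, modified BSREM and relaxed OS-SPS. They left open the convergence rates, the choice of relaxation, and the comparison of the two methods. We determine the best rate exponents for the objective gap averaged over a random scan. We assume smooth, strongly concave objectives, a large pixel bound, a margin condition on the data distribution, and data-independent relaxation parameters below a problem-dependent constant. The lower bounds use explicit nondegeneracy conditions. When one nonsummable relaxation sequence must serve at every iteration, the best exponent is 6/5 for BSREM and 1 for OS-SPS. When the parameters are trained for a known number of iterations, the exponents are 3/2 and 2. Explicit schedules attain all four up to logarithmic factors. Thus, knowing the iteration budget reverses the ranking of the algorithms. We verify the conditions for this reversal in a Poisson model with bounded positive counts and random backgrounds, for every system matrix of full column rank with redundant subsets.**

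***Index Terms*—Average-case analysis, emission tomography, lower bounds, ordered subsets, relaxation.**

## I. Introduction

ORDERED subsets (OS) algorithms update an image from one block of measurements at a time. The blocks usually disagree at the solution, and diminishing relaxation parameters are used to suppress the resulting error. Ahn and Fessler [1] proved that this gives global convergence for a modification of block sequential regularized expectation-maximization (BSREM) [2] and for OS separable paraboloidal surrogates (OS-SPS) [3]. They deferred rate analysis and a comparison of the two methods. They also noted that finitely many parameters can be trained on sample scans, as in [4]. Training optimizes an average over scans at a fixed iteration, so we ask how small that average can be made.

Later work extended the convergence theory of BSREM [5] and found rates for Euclidean incremental methods. With projections, the squared error is $O(1/n)$ under quadratic growth [6]. For smooth, strongly convex problems without constraints, it is $O(n^{-2})$ [7], and this order is optimal among constant stepsizes [8]. Liu and Zhou [9] obtained the same order for the objective, up to logarithms, by projecting only once per iteration. OS-SPS projects after every subset. For nonincremental entropic methods, Azizian *et al.* [10] showed that a boundary coordinate converges geometrically if its multiplier is positive, but can converge as slowly as $1/n$ otherwise.

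These results do not determine the average behavior of BSREM. A scan with a pixel exactly at the threshold of becoming positive has probability zero. Nearby scans nevertheless control the average, because they need large steps, while the subset error calls for small ones. Averaging over degeneracy is the idea of smoothed analysis [11], [12]. Benefits from knowing the budget have been studied for stochastic gradient methods [13], [14] and for gradient descent with long steps [15].

Our main contribution is a pair of lower bounds for BSREM, with exponents $6/5$ and $3/2$, together with schedules that attain them. The bounds cover all sufficiently small data-independent relaxation parameters, monotone or not. To our knowledge, these exponents are new, as is the reversal of ranking that follows from our companion bounds for OS-SPS.

Section II defines the problem. Section III describes the bounds, which are stated formally and proved in the appendices. Section IV verifies their hypotheses for Poisson data.

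## II. Emission Tomography Problem

### A. PL Reconstruction for an Ensemble of Scans

Penalized-likelihood (PL) reconstruction maximizes $\Phi=\sum_{m=1}^M f_m$ over $\mathcal B=[0,U]^p$, where

$$f_m(\lambda)=\sum_{i\in I_m}(y_i\log l_i-l_i)-\frac{R(\lambda)}{M},\qquad l=A\lambda+r. \tag{1}$$

Here $A\ge0$ is the system matrix, $y$ the counts, $r$ the mean backgrounds, and $\{I_m\}$ a partition of the bins. The penalty $R$ is a nonnegative combination of terms $\psi(\lambda_j-\lambda_k)$, with $\psi$ even and convex. A prime denotes transposition.

More generally, let $f_m(\lambda;\omega)$ depend on a random scan $\omega\in\Omega$, where $\Omega$ is a finite disjoint union of compact Euclidean boxes. Fix a strictly positive starting image $\lambda^0$ and constants $p_j>0$. We always assume the following.

**(A1)** Each $f_m$ is $C^3$ in $(\lambda,\omega)$ near $\mathcal B\times\Omega$ and concave on $\mathcal B$. The Hessian $\nabla^2\Phi$ in $\lambda$ is negative definite on $\mathcal B\times\Omega$.

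**(A2)** For some $\rho<(U/2)\min_jp_j$, we have $\sum_jp_j\lambda_j^0\le\rho$, and $\lambda'\nabla\Phi\le-1$ whenever $\lambda\in\mathcal B$ and $\sum_jp_j\lambda_j\ge\rho$.

The unique maximizer $\hat\lambda$ satisfies $\hat\lambda'\nabla\Phi(\hat\lambda)\ge0$, so (A2) gives $\hat\lambda_j<U/2$. Hence $g=-\nabla\Phi(\hat\lambda)$ is nonnegative and $g_j\hat\lambda_j=0$. Define the *margins*

$$\kappa_j=\hat\lambda_j+g_j,\qquad \kappa=\min_j\kappa_j. \tag{2}$$

The upper bounds for BSREM also use a margin condition.

**(A3)** $\mathrm P\{\kappa\le s\}\le Cs$ for some $C$ and all $s>0$.

*Lemma 1:* In (1), let $\psi\in C^3$. Suppose that $y$ takes finitely many nonnegative integer values and that, for each value, the rows of $A$ with $y_i>0$ have rank $p$. Suppose that, given $y$, the vector $r$ has a bounded density on a compact box of positive vectors. Then (A1)–(A3) hold for every sufficiently large $U$.

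*Proof:* The rank assumption gives (A1). Since $\lambda'\nabla R\ge0$, we have $\lambda'\nabla\Phi\le\sum_iy_i-\mathbf 1'A\lambda$, which gives (A2).

For (A3), fix $y$, choose $p$ independent rows with $y_i>0$, and fix the backgrounds of the other rows. Put $\sigma=\hat\lambda-g$. Its positive and negative parts are $\hat\lambda$ and $g$, and $\kappa_j=|\sigma_j|$. The equation $\nabla\Phi(\hat\lambda)=-g$ expresses the $p$ chosen ratios $y_i/l_i$ as uniformly Lipschitz functions of $\sigma$. These ratios are bounded away from zero, so the chosen $r_i$ are also Lipschitz functions of $\sigma$ on its range. Thus $\{\kappa\le s\}$ is a Lipschitz image of a subset of $p$ bounded slabs of width $2s$. Its measure is $O(s)$, and Fubini's theorem completes the proof. ∎

### B. OS Algorithms

Set $\lambda^{n,0}=\lambda^n$ and $\lambda^{n+1}=\lambda^{n,M}$. The $m$th subiteration of modified BSREM is

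$$\lambda\leftarrow\lambda+\alpha_n\operatorname{diag}\left\{\frac{\min(\lambda_j,U-\lambda_j)}{p_j}\right\}\nabla f_m(\lambda). \tag{3}$$

That of relaxed OS-SPS is

$$\lambda\leftarrow\mathcal P_{\mathcal B}\big(\lambda+\alpha_nD\nabla f_m(\lambda)\big), \tag{4}$$

where $\mathcal P_{\mathcal B}$ is projection and $D$ is a positive diagonal matrix, continuous in $\omega$.

A schedule is *admissible* if it does not depend on $\omega$ and $0<\alpha_n\le\bar\alpha$. Here $\bar\alpha\le1/3$ is a sufficiently small constant determined by the ensemble, the scalings, and $\lambda^0$. An admissible schedule may depend on the distribution of $\omega$, as a trained one does. For such schedules, BSREM-I and BSREM-II of [1] coincide (Lemma 2). Write

$$\Delta_n=\Phi(\hat\lambda)-\Phi(\lambda^n),\qquad t_n=\sum_{k<n}\alpha_k.$$

We use three schedules:

$$\alpha_n=\alpha_0/(\gamma n+1),\qquad\gamma>0, \tag{5}$$

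$$\alpha_n=\alpha_0(n+1)^{-3/5}, \tag{6}$$

$$\alpha_n=N^{-1/2-2n/N},\qquad 0\le n<N. \tag{7}$$

Rule (5) is the one used in [1]. Rule (7) depends on the budget $N$ and is admissible for large $N$. Geometric decay for a known budget is an established device [13].

## III. Limits of Relaxation

Table I lists the supremum of the exponents $a$ for which $\mathrm E\Delta_n=O(n^{-a})$, or $\mathrm E\Delta_N=O(N^{-a})$, is achievable with admissible schedules. It assumes (A1)–(A3). Each entry gives an attaining schedule and the condition, defined below, under which no better exponent is possible.

TABLE I
BEST EXPONENTS FOR THE EXPECTED OBJECTIVE GAP

| Algorithm | One sequence with $\sum\alpha_n=\infty$ | A schedule for each budget $N$ |
|---|---|---|
| Modified BSREM | **6/5**; rule (6); (C1) | **3/2**; rule (7); (C1) |
| Relaxed OS-SPS | **1**; rule (5), small $\gamma$; (C2) | **2**; rule (7); (C3) |

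Call a scan *regular* if it is interior to one of the boxes and $\mathrm P$ dominates a positive multiple of Lebesgue measure near it.

### A. Modified BSREM

The second-order effect of one cycle on the logarithm of the image is described by

$$v=\sum_{k<m}\nabla^2f_m\operatorname{diag}\{\lambda_j/p_j\}\nabla f_k-\frac12\operatorname{diag}\{1/p_j\}\sum_m(\nabla f_m)^2, \tag{8}$$

with squares taken componentwise. Expansions of this kind are familiar from backward error analysis [16].

**(C1)** There is a regular scan $\omega_0$ at which exactly one pixel $j$ has zero margin, and

$$q'\partial_\omega\nabla\Phi\ne0,\qquad q'v\ne0$$

at its solution. Here, with $H=-\nabla^2\Phi$ and $S=\{k:\hat\lambda_k>0\}$, the vector $q$ has $q_j=1$, $q_S=-H_{SS}^{-1}H_{Sj}$, and zeros elsewhere.

The first inequality says that the data can move pixel $j$ across its threshold. The second says that the subset error affects that pixel.

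Under (A3), rules (6) and (7) give expected gaps $O(n^{-6/5}\log^5n)$ and $O(N^{-3/2}\log^8N)$, respectively (Theorem 1). Under (C1), every admissible schedule satisfies

$$\mathrm E\Delta_n\ge\frac{c}{(1+t_n)^3},\qquad \mathrm E\Delta_N\ge\frac{c}{N^{3/2}},\qquad \limsup_{n\to\infty}n^{6/5}\,\mathrm E\Delta_n\ge c, \tag{9}$$

where the last bound concerns infinite schedules (Theorem 2). In particular, with $\alpha_0\le\bar\alpha$, rule (5) gives BSREM an expected gap of at least order $(\log n)^{-3}$.

The exponents have an informal explanation. A pixel with margin below $1/t_n$ is still unresolved. It occurs with probability about $1/t_n$ and costs about $t_n^{-2}$. The subset error costs about $\alpha_n^2$. Balancing $t_n^{-3}$ against $\alpha_n^2$, with $t_n\approx n\alpha_n$, gives (6). With a known budget, one can first resolve small margins using steps near $N^{-1/2}$ and then remove most of the subset error.

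### B. Relaxed OS-SPS

OS-SPS does not slow down near zero. However, the last subsets of a cycle can lift a pixel that should vanish, and this changes the objective to first order.

**(C2)** With positive probability, there are $j,k$ such that $g_j>0$ and $\sum_{m>k}\partial_jf_m(\hat\lambda)>0$.

**(C3)** At some regular scan $\omega_1$, we have $\hat\lambda=\lambda^0$ and $\operatorname{rank}\partial_\omega\nabla\Phi=p$. At that solution, the smallest eigenvalue of $-D\nabla^2\Phi$ is simple, and its eigenvector is not orthogonal to $\sum_{k<m}\nabla^2f_mD\nabla f_k$.

Rule (5) with small $\gamma$ gives $\Delta_n=O(n^{-1}\log n)$, and rule (7) gives $\Delta_N=O(N^{-2}\log^4N)$ (Theorem 3). Under (C2), every nonsummable admissible schedule has $\sum_n\mathrm E\Delta_n=\infty$. Under (C3), every admissible schedule has $\mathrm E\Delta_N\ge cN^{-2}$ (Theorem 4).

### C. The Ranking Depends on the Budget

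Assume (A1)–(A3), (C1), and (C2). BSREM with (6) then has a better exponent than OS-SPS with any single nonsummable admissible sequence. OS-SPS with (7) has a better exponent than BSREM with any trained admissible parameters. This reversal does not need (C3).

## IV. Results for the Poisson Model

Let $A_m$ contain the rows in $I_m$. Call the subsets *redundant* if $\sum_m\operatorname{rank}A_m>p$.

*Proposition 1:* In the setting of Lemma 1, suppose that the subsets are redundant and that, for some strictly positive count vector $y$, the scan with $r=y$ is regular. Then (C1) and (C2) hold, so the reversal occurs.

*Proof:* Write $r_i=y_i/(1+z_i)$. For small $z$ this scan is regular, and $\nabla f_m(0)=A_m'z_{I_m}$. By redundancy, there is a small $z$ with $A'z=0$ for which not all $A_m'z_{I_m}$ vanish. After changing its sign if necessary, some tail sum $\sum_{m>k}[A_m'z_{I_m}]_j$ is positive.

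Since $A'$ is onto, an arbitrarily small perturbation makes $A'z$ strictly negative. Then $\hat\lambda=0$ and the inequalities in (C2) hold on an open set.

Another small perturbation makes $[A'z]_j=0$ and all other entries negative. Then only pixel $j$ has zero margin, $S$ is empty, and

$$q'v=-\frac1{2p_j}\sum_m(\partial_jf_m)^2<0.$$

Finally, $\partial_{r_i}\partial_j\Phi=-a_{ij}y_i/r_i^2$ is nonzero for some $i$. This proves (C1). ∎

For example, let $A$ have full column rank and redundant subsets. Draw $r$ uniformly from a compact positive box with an integer vector in its interior. Draw Poisson counts from any true image, and condition on $1\le y_i\le y_{\max}$, with $y_{\max}$ large. Proposition 1 applies. Its proof uses scans with blank reconstructions, which may be very rare. Conditions (C1) and (C2) may equally be checked at more probable scans.

All the conditions hold together in a small example. Take $A=(1,1)'$, two subsets, $R=0$, $y=(1,3)'$, $\lambda^0=1$, large $U$, and $r$ uniform on $[1/2,3]^2$.

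- At $r=(2,2)$, the subset derivatives at zero are $-1/2$ and $1/2$. This gives (C1).
- Slightly larger backgrounds give (C2).
- At $r=(1,1)$, the solution is $1$ and the sum in (C3) equals $3D/8$. This gives (C3).

## V. Conclusion

Under the stated conditions, we found the best average-case exponents for both algorithms of [1]. Knowing the budget improves each by a power of the iteration count and reverses their order.

The results are asymptotic, and their constants depend on the image size, the subsets, and the ensemble. We report no simulations. The reversal concerns the objective gap, and we do not claim it for image error. We have not determined the exact logarithmic factors. Large relaxation parameters, parameters that vary within a cycle, and data-dependent schedules for BSREM are outside our lower bounds.

## APPENDIX A

This appendix collects common estimates. Constants $c,C>0$ may change between occurrences. They do not depend on $\omega$, $n$, $N$, or the schedule, except that bounds for (5) and (6) may depend on $\alpha_0$ and $\gamma$. We write $|\cdot|$ for the Euclidean norm and take logarithms of vectors componentwise.

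Use the variables $x_j=p_j\lambda_j$ for BSREM and $x=D^{-1/2}\lambda$ for OS-SPS. This reduces the scalings to $p_j=1$ and $D=I$. It changes margins by bounded factors and preserves the relevant conditions. Put $F_m=-f_m$, $F=-\Phi$, and $e^n=x^n-\hat x$. If $\mu$ is a uniform strong convexity constant of $F$, then

$$\Delta_n\ge g'x^n+\frac\mu2|e^n|^2. \tag{10}$$

For BSREM, fix $\rho'$ between $\rho$ and its upper bound in (A2), and let $\mathcal X=\{x\ge0:\mathbf 1'x\le\rho'\}$. Define

$$\mathrm{KL}(u,x)=\sum_j\big(u_j\log(u_j/x_j)-u_j+x_j\big).$$

*Lemma 2:* For admissible schedules, the BSREM iterates are positive and lie in $\mathcal X$. Every subiterate satisfies $0<\lambda_j<U/2$. Moreover,

$$\log x^{n+1}=\log x^n-\alpha_nG(x^n;\alpha_n,\omega), \tag{11}$$

where $G$ is $C^2$ and, uniformly on $\mathcal X\times\Omega$,

$$G=\nabla F-\alpha v+O(\alpha^2),\qquad\partial_xG=\nabla^2F+O(\alpha). \tag{12}$$

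For every $u\in\mathcal X$,

$$\mathrm{KL}(u,x^{n+1})\le\mathrm{KL}(u,x^n)-\alpha_n\big(F(x^{n+1})-F(u)\big)+C_1\alpha_n^3. \tag{13}$$

*Proof:* In a cycle starting in $\mathcal X$, each subiteration multiplies each coordinate by $1+O(\alpha)$. So the subiterates are positive and remain on the first branch of (3). Also,

$$\mathbf 1'x^{n+1}=\mathbf 1'x^n-\alpha_n(x^n)'\nabla F(x^n)+O(\alpha_n^2).$$

By (A2), this sum decreases when it is at least $\rho$. Otherwise it stays below $\rho+O(\bar\alpha)\le\rho'$.

With the smooth function $\chi(s)=-\log(1-s)/s$, we have, componentwise,

$$G=\sum_m\nabla F_m(x^{n,m-1})\,\chi\big(\alpha\nabla F_m(x^{n,m-1})\big).$$

Expansion at $\alpha=0$ gives (12).

Finally, the three-point identity gives

$$\mathrm{KL}(u,x^{n+1})=\mathrm{KL}(u,x^n)-\mathrm{KL}(x^{n+1},x^n)-\alpha_nG'(x^{n+1}-u).$$

Here $G=\nabla F(x^{n+1})+O(\alpha_n)$. Strong convexity and the inequality $C\alpha s-\mu s^2/2\le C^2\alpha^2/(2\mu)$ yield (13). ∎

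The next lemma is a weighted form of the suffix-averaging argument of Shamir and Zhang [17].

*Lemma 3:* Let $\mathcal K\ge0$ and $\mathcal K(u,u)=0$. Suppose that

$$\alpha_k\big(F(x^{k+1})-F(u)\big)\le\mathcal K(u,x^k)-\mathcal K(u,x^{k+1})+\epsilon\alpha_k$$

for $b\le k<n$, whenever $u$ is $\hat x$ or an iterate. Then

$$\Delta_n\le\frac{\mathcal K(\hat x,x^b)}{t_n-t_b}+\epsilon\left(1+\log\frac{t_n-t_b}{\alpha_{n-1}}\right). \tag{14}$$

*Proof:* Put $\tau_k=t_n-t_k$ and $\bar F_k=\tau_k^{-1}\sum_{i=k}^{n-1}\alpha_iF(x^{i+1})$. Summing the hypothesis from $k+1$ with $u=x^{k+1}$ gives $\bar F_{k+1}-F(x^{k+1})\le\epsilon$. Hence, for $b\le k\le n-2$,

$$\bar F_{k+1}-\bar F_k=\frac{\alpha_k}{\tau_k}\big(\bar F_{k+1}-F(x^{k+1})\big)\le\epsilon\log\frac{\tau_k}{\tau_{k+1}}.$$

Taking $u=\hat x$ gives $\bar F_b\le F(\hat x)+\mathcal K(\hat x,x^b)/\tau_b+\epsilon$. Since $\bar F_{n-1}=F(x^n)$, adding these inequalities proves (14). ∎

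For rule (7), set $\alpha_N=N^{-5/2}$. Summing the geometric series gives

$$\alpha_a=\alpha_N+(1-N^{-2/N})(t_N-t_a),\qquad 1-N^{-2/N}\asymp\frac{\log N}{N}. \tag{15}$$

## APPENDIX B

This appendix proves the upper bounds for BSREM. Write $V_k=\mathrm{KL}(\hat x,x^k)$ and $\ell=\log n$, with $n\ge3$. We first limit how far a pixel can fall below its optimal value.

*Lemma 4:* If an admissible schedule has $\sum_{k<n}\alpha_k^2\le1$, then $V_k\le C$ and $x_j^k\ge n^{-C}\hat x_j$ for all $j$ and $k\le n$.

*Proof:* By (13), $V_k+\sum_{i<k}\alpha_i\Delta_{i+1}\le C$. Since $|e^{i+1}-e^i|=O(\alpha_i)$, (10) gives $\sum_{i<n}\alpha_i|e^i|^2\le C$.

Let $H=\nabla^2F(\hat x)$, $u_j^k=(\hat x_j+1/n)\exp(-g_jt_k)$, and $z^k=\log x^k-\log u^k$. Complementarity gives $|u^k-\hat x|\le C/n$. Thus

$$z^{k+1}=z^k-\alpha_kH(x^k-u^k)+O\big(\alpha_k(|e^k|^2+\alpha_k+1/n)\big).$$

By the mean value theorem, $x^k-u^k=\Lambda_kz^k$ for a bounded nonnegative diagonal matrix $\Lambda_k$. For small $\bar\alpha$, the matrix $I-\alpha_kH\Lambda_k$ is nonexpansive in the norm $|H^{-1/2}z|$. The remainders have bounded sum, and $|z^0|\le C\ell$. Hence $|z^k|\le C\ell$. Since $u^k\ge\hat x$, the claim follows. ∎

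*Lemma 5:* Suppose in addition that the schedule is nonincreasing and $\alpha_{n-1}\ge n^{-3}$. If $\tau=t_n-t_a\ge1$, then

$$\Delta_n\le C\ell\alpha_a^2+C\ell^3\tau^{-2}\,\mathbf 1\{\kappa\tau\le C_0\ell^2\}. \tag{16}$$

*Proof:* Consider the $j$th summand of $V_k$.

- If $\hat x_j=0$, it equals $x_j$, and $\kappa_j=g_j$.
- If $x_j\ge\hat x_j/2>0$, it is at most $e_j^2/x_j\le\min\{|e_j|,2e_j^2/\hat x_j\}$.
- If $x_j<\hat x_j/2$, it is at most $C\ell\hat x_j$ by Lemma 4, and $\hat x_j\le2|e_j|$.

With (10), these give $V_k\le C\ell|e^k|$ and $\kappa V_k\le C\ell\Delta_k$. Therefore

$$\Delta_k\ge cV_k\big(V_k/\ell^2+\kappa/\ell\big).$$

Choose $b$ so that $t_b-t_a$ and $t_n-t_b$ are both at least $\tau/3$. Put $W_k=V_k-C_1\sum_{i=a}^{k-1}\alpha_i^3$. By (13), $W_{k+1}\le W_k-\alpha_k\Delta_{k+1}$.

Suppose that $W_b>n^{-2}$. For $a\le k<b$, we have $V_{k+1}\ge W_{k+1}\ge W_b$, so

$$(1+\sigma\alpha_k)W_{k+1}\le W_k,\qquad \sigma=c\big(W_b/\ell^2+\kappa/\ell\big)\le C.$$

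Thus $n^{-2}<C\exp(-c\sigma\tau)$. This forces both $W_b\le C\ell^3/\tau$ and $\kappa\tau\le C_0\ell^2$. In all cases, then,

$$V_b\le C\tau\alpha_a^2+n^{-2}+C\ell^3\tau^{-1}\mathbf 1\{\kappa\tau\le C_0\ell^2\}.$$

Apply Lemma 3 with $\epsilon=C_1\alpha_a^2$. The term $n^{-2}$ is absorbed because $n\alpha_a\ge\tau\ge1$. ∎

*Theorem 1:* Assume (A1)–(A3). BSREM with (6) and $\alpha_0\le\bar\alpha$ has $\mathrm E\Delta_n=O(n^{-6/5}\log^5n)$. With (7), it has $\mathrm E\Delta_N=O(N^{-3/2}\log^8N)$.

*Proof:* Both schedules satisfy Lemma 5 for large $n$ or $N$. For (6), take $a=\lfloor n/2\rfloor$. Then $\tau\asymp n^{2/5}$, and (A3) gives $\mathrm E\Delta_n\le C\ell n^{-6/5}+C\ell^5\tau^{-3}$.

For (7), take $n=N$. By (15), $t_N\asymp\sqrt N/\ell$. Put $\kappa_*=2C_0\ell^2/t_N\asymp\ell^3/\sqrt N$. When $\kappa\le\kappa_*$, use $a=0$ to get $\Delta_N\le C\ell^5/N$. These scans contribute $O(\ell^8N^{-3/2})$ to the expectation.

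When $\kappa>\kappa_*$, take the last $a$ with $t_N-t_a>C_0\ell^2/\kappa$. The indicator in (16) vanishes, and (15) gives $\Delta_N\le C\ell^7/(\kappa N)^2$. Summing (A3) over dyadic intervals gives $\mathrm E[\kappa^{-2};\kappa>\kappa_*]\le C/\kappa_*$. These scans contribute $O(\ell^4N^{-3/2})$. ∎

## APPENDIX C

This appendix proves the lower bounds for BSREM. We must compare two scans over arbitrarily long runs without an exponential loss. The norm below makes this possible. It rests on the bounded length of trajectories of repeated projections, a fact due to Güntürk and Thao [18]. We include a proof of the case needed.

*Lemma 6:* For every positive definite $H$, there are a norm $\|\cdot\|_*$ and $c>0$ such that

$$\|z-H\Lambda z\|_*\le\|z\|_*-c|\Lambda z| \tag{17}$$

for all $z$ and all diagonal $\Lambda$ with $0\le\Lambda\le cI$.

*Proof:* Let $P_kz=z-(z_k/H_{kk})H_{\cdot k}$. A *path* is a finite sequence of such steps, and the *size* of the step $P_k$ at $z$ is $|z_k|$. For an index set $J$, put $|z|_J^2=z_J'H_{JJ}^{-1}z_J$. For $k\in J$,

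$$(P_kz)_k=0,\qquad |P_kz|_J^2=|z|_J^2-z_k^2/H_{kk}. \tag{18}$$

We claim that the total size of a path is at most a constant times its largest step. We use induction on the number of distinct indices. With one index, only the first step can be nonzero.

Suppose that a path uses exactly the indices in $J$. Cut it into consecutive minimal blocks that use all of $J$, followed by a remainder. By induction, the total size of each piece is at most a constant times its largest step. By (18), it is therefore at most $C|z|_J$, evaluated at the start of the piece.

Within a block, every coordinate in $J$ vanishes at some time. So the initial value of $|z|_J$ is at most a constant times the total size of the block, and hence at most a constant times its largest step. By (18), $|z|_J$ decreases by a fixed factor over each block. Summing the geometric series and comparing with the first block proves the claim.

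Define $\|z\|_*$ as the supremum of the total sizes of paths starting at $z$. It is finite by the claim and (18). It is a supremum of seminorms and is at least $\max_k|z_k|$, so it is a norm. By definition, $\|P_kz\|_*\le\|z\|_*-|z_k|$. Now apply convexity to

$$z-H\Lambda z=\Big(1-\sum_k\Lambda_{kk}H_{kk}\Big)z+\sum_k\Lambda_{kk}H_{kk}P_kz.\qquad∎$$

Assume (C1). Let $u=\hat x(\omega_0)$, and evaluate $H$, $q$, and $v$ at $(u,\omega_0)$. Let $Z$ be the complement of $S\cup\{j\}$. Then $(Hq)_S=0$. Put

$$h=(Hq)_j=q'Hq>0,\qquad\nu=q'v\ne0.$$

Near $\omega_0$, the equations $x_Z=0$ and $\partial_kF=0$ for $k\in S\cup\{j\}$ have a $C^2$ solution. Denote its $j$th coordinate by $\theta(\omega)$. Differentiation at $\omega_0$ gives $h\,\partial_\omega\theta=-q'\partial_\omega\nabla F\ne0$. So $\theta$ is one of a system of local coordinates in which $\mathrm P$ dominates a multiple of Lebesgue measure. When $\theta\ge0$, this solution satisfies the optimality conditions and equals $\hat x(\omega)$.

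*Lemma 7:* There are a ball $\mathcal W$ about $\omega_0$ and a constant $T_0$ such that every admissible schedule has the following properties.

(i) For $\omega,\tilde\omega\in\mathcal W$ and all $n$,

$$|\log x^n(\omega)-\log x^n(\tilde\omega)|\le Ct_n|\omega-\tilde\omega|. \tag{19}$$

(ii) Let $\omega\in\mathcal W$, $\theta(\omega)\ge0$, $t_a\ge T_0$, and $b\ge a$. With sums over $a\le k<b$ and $Q=\sum\alpha_k^2$,

$$\frac{|\nu|}{2}Q\le|q'(\log x^b-\log x^a)|+C\sum\alpha_k|e^k|, \tag{20}$$

$$\left|\log\frac{x_j^b}{x_j^a}+h\sum\alpha_ke_j^k-\nu Q\right|\le C+\frac{|\nu|}2Q+\frac h2\sum\alpha_k|e_j^k|. \tag{21}$$

*Proof:* We first localize the iterates. Fix a small $\eta>0$. Choose $\delta,\eta'>0$ so that $\mathrm{KL}(u,x)\le\delta$ implies $|x-u|\le\eta$, while $\mathrm{KL}(u,x)>\delta$ implies $|x-u|\ge\eta'$. We have

$$F(x;\omega)-F(u;\omega)\ge\frac\mu2|x-u|^2-C|\omega-\omega_0|.$$

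For small $\mathcal W$ and $\bar\alpha$, induction using (13) gives

$$\mathrm{KL}(u,x^n)\le\max\{\delta,\ \mathrm{KL}(u,x^0)-\mu\eta'^2t_n/4\}.$$

Hence $|x^n-u|\le\eta$ once $t_n\ge T_0$. We also arrange that $\bar\alpha$, the radius of $\mathcal W$, and $|\hat x(\omega)-u|$ are at most $\eta$. The constants in the $O(\eta)$ terms below do not depend on $\eta$.

For (i), let $z^n$ be the difference of the logarithms. The difference of the images is $\Lambda_nz^n$, with $\Lambda_n$ bounded, nonnegative, and diagonal. Up to the first index with $t_n\ge T_0$, (19) follows from (11) and Gronwall's inequality. After that, (12) gives

$$z^{n+1}=z^n-\alpha_n\big(H+O(\eta)\big)\Lambda_nz^n+O(\alpha_n|\omega-\tilde\omega|).$$

For small $\eta$, the decrease in (17) absorbs the $O(\eta)$ term. Thus $\|z^{n+1}\|_*\le\|z^n\|_*+C\alpha_n|\omega-\tilde\omega|$, which proves (19).

For (ii), the coordinates $i\in S\cup\{j\}$ have $\partial_iF(\hat x)=0$. So

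$$G_i=[He]_i-\alpha v_i+O(\eta)(|e|+\alpha). \tag{22}$$

Multiplying (11) by $q'$ and summing gives

$$q'(\log x^b-\log x^a)=-h\sum\alpha_ke_j^k+\nu Q+O\Big(\sum\alpha_k|e_Z^k|\Big)+O(\eta)\Big(Q+\sum\alpha_k|e^k|\Big). \tag{23}$$

This proves (20).

For $i\in Z$, we have $G_i\ge c$. These coordinates decay exponentially in $t_n$, so $\sum\alpha_k|e_Z^k|\le C$. If $S$ is nonempty, apply Lemma 6 for $H_{SS}$ to the bounded vectors $z^k=\log x_S^k-\log\hat x_S$. By (22),

$$\|z^{k+1}\|_*\le\|z^k\|_*-c\alpha_k|e_S^k|+C\alpha_k\big(|e_j^k|+|e_Z^k|+\alpha_k\big).$$

Summing yields $\sum\alpha_k|e^k|\le C(1+Q+\sum\alpha_k|e_j^k|)$. Substitute this in (23), use the boundedness of $\log x_S$, and take $\eta$ small. This gives (21). ∎

*Theorem 2:* Assume (A1), (A2), and (C1). There is $c>0$ such that BSREM satisfies (9) for every admissible schedule. The same bounds hold for $E_n=\mathrm E|e^n|^2$.

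*Proof:* By (10), it suffices to treat $E_n$.

*First bound.* Let $s=c_1/(1+t_n)$. Pair each scan having $\theta\in[s,2s]$ with the scan whose first local coordinate is $4\theta$ and whose other coordinates are unchanged. Denote their iterates by $x^n$ and $\tilde x^n$. For small $c_1$, (19) gives $\tilde x_j^n\le2x_j^n$. Hence

$$|\tilde x_j^n-4\theta|+2|x_j^n-\theta|\ge2\theta.$$

The two squared errors sum to at least $cs^2$. Integrating in the local coordinates gives $E_n\ge cs^3$.

*Second bound.* Let $K$ be a large constant, chosen below. The first bound suffices if $N$ is bounded or $t_N\le K\sqrt N$. Assume that neither holds, and let $n_0$ be the first index with $t_{n_0}\ge T_0$. Put $L=N^{-1/2}$ and

$$\tau_a=t_N-t_a,\qquad w_a=\sum_{k=a}^{N-1}\alpha_kx_j^k.$$

We apply (21) with $b=N$. We use $e_j=x_j-\theta$, $|e_j|\le x_j+\theta$, and the Cauchy–Schwarz bound $Q\ge(L\tau_a)^2$.

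Suppose that $\nu>0$. By (11), $x_j^{n_0}\ge c\ge L$. Let $a\in[n_0,N]$ be the last index with $x_j^a\ge L$. Then $w_a\le C+L\tau_a$, and

$$\log(x_j^N/L)\ge-C+\frac\nu2(L\tau_a)^2-\frac{3h}2L\tau_a.$$

The right side is bounded below, so $x_j^N\ge c_2L$. On the event $0\le\theta\le c_2L/2$, which has probability at least $cL$, the error is at least $c_2L/2$.

Suppose instead that $\nu<0$, and consider $L/2\le\theta\le L$. For $n_0\le a<N$,

$$\log\frac{x_j^N}{x_j^a}\le C-\frac h2w_a-\frac{|\nu|}2(L\tau_a)^2+\frac{3h}2L\tau_a.$$

The last two terms have a sum that is bounded above. Hence $x_j^N\le Cx_j^a\exp(-hw_a/2)$. Multiply by $\alpha_a$ and sum:

$$(t_N-t_{n_0})x_j^N\le C\sum_a(w_a-w_{a+1})\exp(-hw_a/2)\le\frac{2C}h.$$

For large $K$, this gives $x_j^N\le L/4$. The error is then at least $L/4$ with probability at least $cL$. For either sign of $\nu$, we obtain $E_N\ge cL^3$.

*Third bound.* Suppose that $E_n\le\epsilon n^{-6/5}$ for all large $n$. By the first bound, $t_n\to\infty$. Fix a subset of $\mathcal W$ of positive probability on which $\theta$ is bounded below by a positive constant. For each large $n$, this subset contains a scan with

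$$|e^n|^2+|e^{2n}|^2+\frac1n\sum_{k=n}^{2n-1}|e^k|^2\le C\epsilon n^{-6/5}.$$

For this scan, the coordinates of $\hat x$ in $S\cup\{j\}$ are bounded away from zero. Thus (20), with $a=n$ and $b=2n$, gives

$$Q\le C\sqrt\epsilon\,n^{-3/5}+C\big(Q\epsilon n^{-1/5}\big)^{1/2}.$$

It follows that $Q\le C\epsilon n^{-1/5}$ for large $n$. The schedule does not depend on the scan, so

$$t_{2n}-t_n\le\sqrt{nQ}\le C\sqrt\epsilon\,n^{2/5}.$$

Summing gives $1+t_n\le C\sqrt\epsilon\,n^{2/5}$ along large powers of two. The first bound now implies $\epsilon\ge c\epsilon^{-3/2}$. So $\epsilon$ is bounded below independently of the schedule. ∎

## APPENDIX D

This appendix treats OS-SPS. For convex $F_m$ with bounded gradients, [19, Lemma 2.1] states that every feasible $u$ satisfies

$$|x^{n+1}-u|^2\le|x^n-u|^2-2\alpha_n\big(F(x^n)-F(u)\big)+C\alpha_n^2, \tag{24}$$

with $C=(\sum_m\sup|\nabla F_m|)^2$. We also use Lindley's formula, which follows by induction. The scalar maps $s\mapsto\max(s-\alpha a_m,0)$, for $m=1,\dots,M$, compose to

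$$s\mapsto\max\Big\{s-\alpha\sum_ma_m,\ \max_{1\le k\le M}\Big(-\alpha\sum_{m>k}a_m\Big)\Big\}. \tag{25}$$

Near $\hat x$ the upper constraints are inactive, so (25) describes each coordinate of a cycle.

*Theorem 3:* Assume (A1) and (A2). Uniformly in $\omega$, OS-SPS with (5), $\alpha_0\le\bar\alpha$, and $\gamma\le\mu\alpha_0/2$ has $\Delta_n=O(n^{-1}\log n)$. With (7), it has $\Delta_N=O(N^{-2}\log^4N)$.

*Proof:* By (10) and (24), $|e^{n+1}|^2\le(1-\mu\alpha_n)|e^n|^2+C\alpha_n^2$. For (5), we have $\alpha_n-\alpha_{n+1}\le\mu\alpha_n^2/2$, so induction gives $|e^n|^2\le C\alpha_n$. In (24), we may replace $F(x^n)$ by $F(x^{n+1})$ after increasing $C$. Lemma 3, with $b=\lfloor n/2\rfloor$ and $\epsilon=C\alpha_b$, proves the first claim.

For (7), we compare with a cycle whose gradients are frozen at the solution, adapting an idea of [20]. Put

$$\xi_j=\max_{1\le k\le M}\Big(-\sum_{m>k}\partial_jF_m(\hat x)\Big),\qquad u_j(\alpha)=\max\{\hat x_j,\alpha\xi_j\}.$$

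By (25) and complementarity, $u(\alpha)$ is fixed by the frozen cycle. Its subiterates are within $O(\alpha)$ of $\hat x$. Each actual subiterate therefore differs from its frozen counterpart by $e^n+O(\alpha_n)$.

Let $s_n=|x^n-u(\alpha_n)|$. Use nonexpansiveness of the projection, expand the squares, and sum over the cycle. Strong convexity and Young's inequality give

$$|x^{n+1}-u(\alpha_n)|^2\le s_n^2-2\mu\alpha_n|e^n|^2+C\alpha_n^2(|e^n|+\alpha_n)\le(1-\mu\alpha_n)s_n^2+C\alpha_n^3.$$

Put $\ell=\log N$. Since $|u(\alpha_{n+1})-u(\alpha_n)|\le C\alpha_n\ell/N$,

$$s_{n+1}^2\le(1-\mu\alpha_n/2)s_n^2+C\alpha_n(\alpha_n^2+\ell^2/N^2).$$

For a large constant $K$, choose $a<b$ with $t_N-t_a\in[2K\ell,2K\ell+1]$ and $t_N-t_b\in[K\ell,K\ell+1]$. By (15), $\alpha_a\le C\ell^2/N$. Iterating from $a$ shows that all iterates and subiterates from $b$ onward are within $\varepsilon=C\ell^2/N$ of $\hat x$. In particular, $\Delta_N\le g'x^N+C\varepsilon^2$.

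Let $C_2$ be large. Pixels with $g_j\le C_2\varepsilon$ contribute $O(\varepsilon^2)$ to $g'x^N$. For any other pixel and $n\ge b$, (25) gives

$$x_j^{n+1}\le\max\{x_j^n-\alpha_ng_j/2,\ C\alpha_n\}.$$

Consequently,

$$x_j^N\le\max\Big\{\varepsilon-\frac{g_j}2(t_N-t_b),\ \max_{b\le n<N}\Big[C\alpha_n-\frac{g_j}2(t_N-t_{n+1})\Big]\Big\}.$$

The first term is nonpositive. By (15), $\alpha_n\le2\alpha_N+C(\ell/N)(t_N-t_{n+1})$. Since $g_j>C_2\varepsilon$, the second term is at most $C\alpha_N=CN^{-5/2}$. Hence $\Delta_N=O(\varepsilon^2)$. ∎

*Theorem 4:* Assume (A1) and (A2), and run OS-SPS with an admissible schedule.

(i) Under (C2), $\sum_n\alpha_n=\infty$ implies $\sum_n\mathrm E\Delta_n=\infty$.

(ii) Under (C3), $\mathrm E\Delta_N\ge cN^{-2}$ for all $N\ge1$.

*Proof:* For (i), restrict to an event of positive probability on which the multiplier and the tail sum in (C2) exceed a fixed positive constant. If $|e^n|\le\eta$, with $\eta$ and $\bar\alpha$ small, then (25) gives $x_j^{n+1}\ge c\alpha_n$. By (10), $\Delta_{n+1}\ge c\alpha_n$. If $|e^n|>\eta$, then $\Delta_n\ge\mu\eta^2/2$. In either case $\Delta_n+\Delta_{n+1}\ge c\alpha_n$. Sum and take expectations.

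For (ii), consider scans near $\omega_1$. Let $H=\nabla^2F(\hat x)$, let $h$ be its smallest eigenvalue, and put $b=\sum_{k<m}\nabla^2F_m\nabla F_k$ at $\hat x$. Choose a corresponding unit eigenvector $w$, continuous in $\omega$, with $w'b\ge c$. For $|e^n|\le\eta$, with $\eta$ and $\bar\alpha$ small, no constraint is active and

$$e^{n+1}=(I-\alpha_nH)e^n+\alpha_n^2b+O\big(\alpha_n|e^n|^2+\alpha_n^2|e^n|+\alpha_n^3\big).$$

Thus $|e^{n+1}|\le(1-7h\alpha_n/8)|e^n|+C\alpha_n^2$. If $\bar\alpha$ is small relative to $\eta$, the ball $|e|\le\eta$ is invariant and

$$|e^{n+1}|^2\le(1-3h\alpha_n/2)|e^n|^2+C\eta\alpha_n^2.$$

Put $\zeta_n=w'e^n-K|e^n|^2$. Choose $K$ large enough to absorb the term of order $\alpha_n|e^n|^2$, and then choose $\eta$ small. The two displays give

$$\zeta_{n+1}\ge(1-h\alpha_n)\zeta_n+c\alpha_n^2.$$

By the rank condition, $\hat\lambda(\omega)$ is a submersion at $\omega_1$. So $e^0$ can be made small and nearly a positive multiple of $w$. It follows that $|e^0|<\eta$ and $\zeta_0\ge c$ on an open set of regular scans.

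On this set, every $\zeta_n$ is positive. If $t_N\le1$, then $\zeta_N\ge c$. Otherwise choose $a$ with $1\le t_N-t_a\le2$. Then

$$|e^N|\ge\zeta_N\ge c\sum_{k=a}^{N-1}\alpha_k^2\ge c/N.$$

Inequality (10) completes the proof. ∎
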